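# Linear Regression with Errors in Random Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact recovery in linear regression when almost all of the data are wrong. Each of $n$ sources reports $t$ linear measurements of an unknown $\beta\in\mathbb R^d$. The design and the sizes of the errors are arbitrary. The direction of each error is random and symmetric, with at most half of its energy along any line. Two i.i.d. symmetric errors per source have this property, as does one complex error with a uniform phase.

We prove two results. First, for every design, errors at random locations can be corrected in polynomial time within a polylogarithmic factor of the erasure threshold. Second, for arbitrary locations, $\beta$ can be recovered in polynomial time once the error-free sources contain $t\,\mathrm{polylog}(nt\Delta)$ disjoint sets that each determine $\beta$. Here $\Delta$ is the dynamic range of the nonzero errors. For fixed $t$ and a design in general position, $d\,\mathrm{polylog}(n\Delta)$ correct sources therefore suffice. With one real observation per source, the best known algorithm needs about $d^{3/4}n^{1/4}$, even for Gaussian data. Both results have noise-stable versions, for which the constant one half is sharp.

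## 1 INTRODUCTION

In linear regression we estimate a vector $\beta\in\mathbb R^d$ from noisy linear measurements. When the measurements come from many sources, such as sensors or crowd workers, a few sources may be accurate and the rest very poor. If we knew which were accurate, we would fit $\beta$ to those. The difficulty is that a source with only a few measurements cannot be checked in isolation.

Chaudhary and Bhaskara [2026] study a model in which each of $n$ sources gives $t$ observations with its own unknown Gaussian noise level, and $m$ sources have variance at most 1. For well-spread random designs, they obtain sub-constant error above $m=n^{1-1/(4d)}$ when $t=1$, and above $m=n^{5/6}$ when $t=2$. Their algorithms take time $n^{O(d)}$. They ask how to handle large $d$, how the threshold depends on $t$, and whether the error can be bounded in terms of all the noise levels.

The computational question is clearest when the $m$ good sources are exactly right. The task is then to decode a linear code over the reals from $n-m$ errors. For $t=1$, a Gaussian design and Gaussian errors, $m=d+1$ suffices given unlimited time. The best polynomial-time algorithm needs $m\approx d^{3/4}n^{1/4}$, and a statistical query lower bound suggests that this cannot be improved [Compton and Schramm, 2026].

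### 1.1 OUR RESULTS

We show that a second observation reduces this gap to logarithmic factors for *every* design, without Gaussian errors or any bound on condition numbers.

**Problem Setup.** Source $i\in[n]$ has a known matrix $X_i\in\mathbb Q^{t\times d}$ and reports
$$y_i=X_i\beta+\eta_i,\qquad \eta_i=\rho_i\theta_i. \tag{1}$$
The *magnitudes* $\rho_i\ge0$ are fixed and unknown, and may depend on the design and on $\beta$. The *directions* $\theta_i\in\mathbb R^t$ are independent unit vectors with unknown distributions. The errors are **$\gamma$-spread** if, for each $i$,
$$\theta_i\overset{d}{=}-\theta_i\qquad\text{and}\qquad \mathbb E\,\theta_i\theta_i^\top\preceq\gamma I.$$
A set of sources is *spanning* if their rows span $\mathbb R^d$. We write $N$ for the bit length of the design.

One observation per source forces $\gamma=1$. For $t=2$, suppose that turning any one $\eta_i$ through a right angle preserves the joint law of the errors. Conditioning on the orbits of these turns gives (1) with $\gamma=1/2$. This covers the following cases.

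1. Each source independently makes two i.i.d. errors from its own symmetric distribution.
2. Each source gives one complex equation, and the errors have independent phases, uniform on the circle or on the fourth roots of unity.
3. The errors are arbitrary but independent of the design, and each source independently draws two i.i.d. rows from its own symmetric distribution. Here the algorithm applies a random multiple of a right-angle turn to each $(X_i,y_i)$.

Our first result compares errors with erasures.

**Theorem 1.1.** *Let the errors be $\frac12$-spread with magnitudes in $\{0\}\cup[1,\Delta]$, and let $L=\log((N+\log\Delta)/\delta)$. Suppose that keeping each source independently with probability $\alpha_0$ leaves a spanning set with probability at least $1/2$. Let each source be made error-free independently with probability $\alpha\ge CtL^5\alpha_0$, after which the other magnitudes are chosen arbitrarily. Then a polynomial-time algorithm, given $\alpha_0,\Delta,\delta$, outputs $\beta$ with probability at least $1-\delta$.*

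The algorithm rescales the sources and runs iteratively reweighted least squares (IRLS) on the nonconvex loss $\sum_i\|y_i-X_ib\|^p$, with $p\approx1/L$ and slowly decreasing smoothing. The Hessian of $\|z\|^p$ at $z=\rho\theta$ is a positive multiple of $I-(2-p)\theta\theta^\top$. For $\gamma=1/2$ its expectation is positive definite for every $p>0$. Large errors thus receive almost inverse-variance weights without destroying convexity near $\beta$.

The main difficulty is that this convexity holds only while *every* fitted value is accurate. The usual Euclidean error bounds lose a factor $\sqrt d$ on a single fitted value. We avoid the loss by bounding the joint influence of the error signs on the fit (Lemma 3.2).

Our second and main result lets an adversary choose the error locations too.

**Theorem 1.2.** *Let the errors be $\frac12$-spread with magnitudes in $\{0\}\cup[1,\Delta]$, and let $L=\log(nt\Delta/\delta)$. Suppose the error-free sources contain $CtL^7$ disjoint spanning sets. Then a polynomial-time algorithm, given $\Delta,\delta$, outputs $\beta$ with probability at least $1-\delta$.*

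Solving for $\beta$ from the error-free sources requires one spanning set even when they are known. When they are unknown, $\Omega(\log d)$ disjoint spanning sets can be necessary (Proposition 4.4). Two special cases illustrate the theorem.

- Every complex code of length $n$ and dimension $k$ in which any $k$ symbols determine the message can be decoded from random-phase errors, provided $k\,\mathrm{polylog}(n\Delta)$ symbols are correct. The correct positions are arbitrary, and the code needs no algebraic structure.
- Points in the plane can be recovered, up to translation, from differences measured on the edges of any graph, provided the correct edges form a $\mathrm{polylog}(n\Delta)$-edge-connected spanning subgraph. Indeed, a $2K$-edge-connected graph has $K$ edge-disjoint spanning trees [Nash-Williams, 1961].

For Theorem 1.2 the right rescaling depends on the unknown locations. We learn it over several rounds, and then certify individual sources as error-free.

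Both theorems follow from estimates that allow noise on all sources. Theorem 4.1 bounds the error of each linear functional of $\beta$ in terms of the whole vector of magnitudes. Theorem 3.3 and Proposition 3.4 treat every $\gamma\in[1/2,1)$. When an $\alpha$ fraction of the sources is accurate, they show that not knowing which ones costs a worst-case factor $\alpha^{1/2-\gamma}$, up to logarithms. So $\gamma=1/2$ is exactly where the polynomial cost disappears.

### 1.2 RELATED WORK

Estimation from small groups with unknown variances goes back to Neyman and Scott [1948]. The closest precedent for the role of two observations is due to Compton and Valiant [2024]. They nearly attain the known-variance rate for the common mean of spherical Gaussians in the plane. We take from Chaudhary and Bhaskara [2026] the model of repeated observations, and the plan of assessing sources with one part of the data and estimating with another.

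Error correction over the reals was studied by Candès and Tao [2005], and with dense errors by Wright and Ma [2010]. For symmetric errors and well-spread designs, d'Orsi et al. [2021] show that Huber regression works when $m\gtrsim\sqrt{nd}$. Diakonikolas et al. [2025] give statistical query evidence that, for $t=1$ and general error distributions, the factor $\sqrt n$ is needed even when the good sources are exact. With fully adversarial errors, finding a largest consistent subsystem is NP-hard [Amaldi and Kann, 1995]. Reed–Solomon codes can be list decoded from $\sqrt{nk}$ agreements [Guruswami and Sudan, 1999], and over suitable finite fields to within any fixed slack of capacity [Brakensiek et al., 2026, Jeronimo, 2026]. Those algorithms allow adversarial errors but depend on the algebra of the code.

IRLS with decreasing smoothing is a standard method [Chartrand and Yin, 2008, Daubechies et al., 2010], and a form of graduated non-convexity [Blake and Zisserman, 1987]. For robust regression, Peng et al. [2022] prove global convergence for $p=1$ and local convergence for $p<1$ under a range space condition. Our analysis of sign flips is related to leave-one-out arguments for M-estimators [El Karoui et al., 2013]. The rescaling in Lemma 2.3 is a variant of the reweighting of Cohen et al. [2015]. It is also related to the transform of Forster [2002], which Hardt and Moitra [2013] connected to robust subspace recovery.

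## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** Norms are Euclidean or operator norms, and $\|u\|_M^2=u^\top Mu$. The letters $c,C$ denote positive absolute constants, and $0<\delta\le1/4$. We count arithmetic operations on reals, including powers and comparisons. Polynomial time means polynomial in $N$, $\log(1/\delta)$ and the logarithm of the stated range of magnitudes.

For weights $w\ge0$ and a matrix $M\succ0$, put
$$A_w=\sum_iw_iX_i^\top X_i,\qquad \ell_i(M)=\operatorname{tr}(X_iM^{-1}X_i^\top).$$
We write $A_S$ when $w$ is the indicator of $S$, and $A=A_{[n]}$. The *leverages* $w_i\ell_i(A_w)$ sum to $d$. We call $w$ **$h$-balanced** if $A_w\succ0$ and all leverages are at most $h$. Balance is preserved when each $X_i$ is replaced by $X_iQ$ with $Q$ of full column rank, because $Q(Q^\top MQ)^{-1}Q^\top\preceq M^{-1}$.

We use two concentration inequalities.

**Lemma 2.1** [Tropp, 2012, Theorem 1.4]. *Let $Y_i$ be independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le a$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then*
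$$\Pr\Big[\Big\|\sum_iY_i\Big\|\ge x\Big]\le2d\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).$$

In particular, let $Z_i\succeq0$ have sum $M\succ0$, with $\operatorname{tr}(Z_iM^{-1})\le h$. Keep each term independently with probability $q$, and let $M'$ be the sum of the terms kept. Conjugating by $M^{-1/2}$ and taking $a=h$, $v=qh$ gives
$$\tfrac q2M\preceq M'\preceq\tfrac{3q}2M\quad\text{except with probability }2de^{-q/(10h)}. \tag{2}$$

**Lemma 2.2** [Boucheron et al., 2013, Theorem 5.3]. *Let $\zeta$ be uniform on $\{\pm1\}^n$, and let $\zeta^{(i)}$ denote $\zeta$ with its $i$th sign flipped. If $\sum_i(f(\zeta)-f(\zeta^{(i)}))^2\le v$ everywhere, then $\Pr[|f-\mathbb Ef|>x]\le2e^{-x^2/v}$.*

The procedure $\mathrm{Balance}(h)$ starts with all weights equal to 1. While some source has leverage above $h$, it halves the weight of that source.

**Lemma 2.3.** *Suppose there are at least $2t/h$ disjoint spanning sets, or that some weights are $h/2$-balanced. Then $\mathrm{Balance}(h)$ stops after $\mathrm{poly}(N)/h$ steps with $h$-balanced weights $w$. At most $2d/h$ of them are below 1. Moreover, $w\ge w^*/2$ for every $h/2$-balanced $w^*\in[0,1]^n$.*

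The proof is in Appendix A.

## 3 REWEIGHTED LEAST SQUARES

Let the errors be $\gamma$-spread with $1/2\le\gamma<1$. Fix $p\in(0,1]$ such that
$$\nu:=1-(2-p)\gamma>0.$$
Write $s(z)=(1+\|z\|^2)^{1/2}$. The loss at smoothing scale $\mu$ is
$$F_\mu(b)=\frac{\mu^2}{p}\sum_is\Big(\frac{y_i-X_ib}{\mu}\Big)^p.$$

> **Algorithm 1: IRLS with slowly decreasing smoothing**
>
> **Input:** the data, $p$, $\nu$, a final scale $\sigma>0$, and $B\ge\max(\sigma,\rho_1,\dots,\rho_n)$.
>
> 1. Let $b_0$ be the least squares estimate. Set $\mu_0=5\sqrt nB/\nu$ and $\xi=\nu/(32n)$.
> 2. For $k=0,1,\dots$, while $\mu_k>\sigma$, set $\mu_{k+1}=\max(\sigma,(1-\xi)\mu_k)$ and
> $$b_{k+1}=\arg\min_b\sum_is\Big(\frac{y_i-X_ib_k}{\mu_k}\Big)^{p-2}\|y_i-X_ib\|^2.$$
>
> **Output:** the last iterate $b_T$, where $T\le1+\xi^{-1}\log(\mu_0/\sigma)$.

### 3.1 FOLLOWING THE LOCAL MINIMUM

Put $s_i=s(\eta_i/\mu)$, which does not depend on $\theta_i$. The curvature of the loss and the variance of its gradient are controlled by the deterministic matrices
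$$G_\mu=\sum_is_i^{p-2}X_i^\top X_i,\qquad V_\mu=\sum_is_i^{2p-2}X_i^\top X_i.$$
Note that $V_\mu\succeq G_\mu$ and that $G_\mu$ increases with $\mu$.

**Theorem 3.1.** *Let $L_0=\log(nt(T+1)/\delta)$. Suppose that for all $\mu\ge\sigma$ and all $i$,*
$$\ell_i(G_\mu)\le h,\qquad V_\mu\preceq\Lambda G_\mu,\qquad\text{where }h\Lambda\le c\nu^4/L_0.$$
*Then for each fixed $u\in\mathbb R^d$, with probability at least $1-\delta$,*
$$|\langle u,b_T-\beta\rangle|\le C\nu^{-1}\sqrt{\Lambda L_0}\;\sigma\,\|u\|_{G_\sigma^{-1}}.$$

The main step concerns a single scale. Let $r=c_0\nu$, where $c_0$ is a small absolute constant chosen before $c$, and let
$$\mathcal B_\mu=\{b:\|X_i(b-\beta)\|\le r\mu\text{ for all }i\}.$$

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, fix $u$ and $\mu\ge\sigma$. With probability at least $1-\delta/(T+1)$, both of the following hold.*

*(a) $\nabla^2F_\mu\succeq\frac\nu4G_\mu$ throughout $\mathcal B_\mu$.*

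*(b) $F_\mu$ has a critical point $z$ with $\|X_i(z-\beta)\|\le r\mu/4$ for all $i$, and*
$$|\langle u,z-\beta\rangle|\le C\nu^{-1}\sqrt{\Lambda L_0}\,\mu\|u\|_{G_\mu^{-1}}.$$

We prove the lemma in Appendix B.

*Proof of Theorem 3.1.* Assume the conclusions of Lemma 3.2 at $\mu_0,\dots,\mu_T$, with critical points $z_0,\dots,z_T$. Write $G_k=G_{\mu_k}$. We show by induction that
$$\|b_k-z_k\|_{G_k}\le\mu_k. \tag{3}$$

Least squares gives $\|b_0-\beta\|_{G_0}\le\|b_0-\beta\|_A\le\sqrt nB$. By Cauchy–Schwarz, $\|\nabla F_{\mu_0}(\beta)\|_{G_0^{-1}}\le\sqrt nB$. Part (a) then gives $\|z_0-\beta\|_{G_0}\le4\sqrt nB/\nu$. This proves (3) for $k=0$.

Assume (3) at step $k$. Then $\|X_i(b_k-z_k)\|\le\sqrt h\,\mu_k\le r\mu_k/4$, so the segment from $z_k$ to $b_k$ lies in $\mathcal B_{\mu_k}$. Let $\bar H$ be the average Hessian on this segment, and let $W$ be the weighted Gram matrix in line 2. Since $b_{k+1}=b_k-W^{-1}\nabla F_{\mu_k}(b_k)$,
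$$b_{k+1}-z_k=(I-W^{-1}\bar H)(b_k-z_k).$$
The function $s$ is 1-Lipschitz and at least 1. So on $\mathcal B_{\mu_k}$, each weight in line 2 is within a factor $1\pm Cr$ of $s_i^{p-2}$. In coordinates where $G_k=I$, this gives $\|W-I\|\le Cr$ and $\frac\nu4I\preceq\bar H\preceq(1+Cr)I$. Therefore
$$\|b_{k+1}-z_k\|_{G_k}\le(1-\nu/4+Cr)\mu_k\le(1-\nu/8)\mu_k.$$

Next we bound the movement of the critical point. For any $x$, the derivative of $s(x/\mu)^{p-2}x$ in $\mu$ has norm at most 2. As $\nabla F_{\mu_k}(z_k)=0$,
$$\|\nabla F_{\mu_{k+1}}(z_k)\|_{G_{k+1}^{-1}}\le2n\sqrt h\,\xi\mu_k.$$
Both $z_k$ and $z_{k+1}$ lie in $\mathcal B_{\mu_{k+1}}$, so (a) yields
$$\|z_{k+1}-z_k\|_{G_{k+1}}\le8n\sqrt h\,\xi\mu_k/\nu\le\nu\mu_k/32.$$
Using $G_{k+1}\preceq G_k$, we obtain
$$\|b_{k+1}-z_{k+1}\|_{G_{k+1}}\le(1-3\nu/32)\mu_k\le\mu_{k+1}-\nu\mu_k/16.$$
This proves (3), with room to round each iterate. The theorem follows from (3) and (b) at $k=T$. ∎

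### 3.2 THE THRESHOLD AT ONE HALF

**Theorem 3.3.** *Fix $\gamma\in[1/2,1)$, and let $L=\log(nt\log(4B/\sigma)/\delta)$. Let $S$ be an unknown set of sources with $\rho_i\le\sigma$ and $A_S\succeq\alpha A\succ0$. Suppose $\ell_i(A_S)\le c_\gamma\alpha^{2\gamma-1}/L^5$ for all $i\in[n]$. Run Algorithm 1 with $\nu=(1-\gamma)/L$ and $p=2-(1-\nu)/\gamma$. For each fixed $u$, with probability at least $1-\delta$,*
$$|\langle u,b_T-\beta\rangle|\le C_\gamma L^{3/2}\,\alpha^{1/2-\gamma}\,\sigma\|u\|_{A_S^{-1}}.$$

*Proof.* Since $\ell_i(A_S)\le1$, we have $A\preceq nA_S$. We may therefore assume $\alpha\ge1/n$. For $\mu\ge\sigma$, every $i\in S$ has $s_i^2\le2$, so $G_\mu\succeq A_S/2$.

Let $a=\alpha^{-1/(2-p)}$. Considering $s_i\le a$ and $s_i>a$ separately gives $s_i^{2p-2}\le a^p(s_i^{p-2}+\alpha)$. Hence
$$V_\mu\preceq a^p(G_\mu+\alpha A)\preceq3a^pG_\mu.$$
Now $p/(2-p)=2\gamma/(1-\nu)-1\le2\gamma-1+4\nu$, and $\alpha^{-4\nu}\le e^2$. So we may take $\Lambda=C\alpha^{1-2\gamma}$ and $h=2\max_i\ell_i(A_S)$. As $L_0=O_\gamma(L)$, Theorem 3.1 gives the result. ∎

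**Proposition 3.4.** *For every $\gamma\in[1/2,1)$, all small $\alpha$ and all large $n$, no estimator can improve the factor $\alpha^{1/2-\gamma}$ in Theorem 3.3 by more than a constant, even for $t=2$ and $d=1$.*

The proof is in Appendix C.

For $\gamma=1/2$, the parameter $\alpha$ disappears from Theorem 3.3. Consider the model of Chaudhary and Bhaskara with $t=2$. There the rows have norm at most 1, and any $2d$ sources have smallest singular value $\Omega(1)$ with probability at least $0.9$. Splitting the $m$ good sources into disjoint $2d$-tuples gives $A_S\succeq\Omega(m/d)I$ with high probability. Taking $\sigma=O(\sqrt{\log n})$, we obtain Euclidean error $\tilde O(d/\sqrt m)$ in polynomial time once $m\ge CdL^5$. Up to logarithms, this is the error of least squares on the good sources.

*Proof of Theorem 1.1.* In a random partition of the sources into $\lfloor1/\alpha_0\rfloor$ classes, each class spans with probability at least $1/2$. So there are at least $1/(4\alpha_0)$ disjoint spanning sets. Compute $w=\mathrm{Balance}(8t\alpha_0)$, and multiply $(X_i,y_i)$ by $\sqrt{w_i}$.

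Let $S$ be the random error-free set. By (2), with probability at least $1-\delta/2$ the rescaled design has $A_S\succeq\alpha A/2$. Then $\ell_i(A_S)\le16t\alpha_0/\alpha\le c/L^5$ for all $i$.

Apply Theorem 3.3 with $\gamma=1/2$, $B=\Delta$ and $\sigma=\frac13\min_i\sqrt{w_i}$, taking a union bound over the $nt$ rows as choices of $u$. Balance makes polynomially many halvings, so the logarithmic factor in that theorem is $O(L)$. In the original scaling we get $\|X_i(b_T-\beta)\|\le1/3$ for all $i$. The error-free sources are thus exactly those with residual at most $1/3$, and their equations determine $\beta$. ∎

## 4 MULTI-ROUND ALGORITHM

We now take $\gamma=1/2$ and allow the good sources to be placed arbitrarily.

### 4.1 LEARNING THE SCALES

We maintain a number $\lambda_i$ for each source, which will bound the squared error of its fitted value. Each round fits $\beta$ on a fresh batch and uses the residuals to lower these numbers. Given $\sigma>0$ and $B\ge\max(\sigma,\rho_1,\dots,\rho_n)$, set
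$$L=\log\frac{ntB}{\sigma\delta},\quad R=\Big\lceil\log_2\frac B\sigma\Big\rceil+3,\quad q=\frac1{8R},\quad h_1=\frac{cq}{L^5},\quad h_0=\frac{h_1}{48}.$$
Thus $h_0=\Omega(L^{-6})$.

> **Algorithm 2: Regression with learned scales**
>
> **Input:** the data, $\sigma$, $B$, $\delta$.
>
> 1. Compute $w^0=\mathrm{Balance}(h_1)$. Set $\lambda_i=B^2/w_i^0$ and $P=[n]$.
> 2. For $k=1,\dots,R$:
>    - Move each source of $P$ into a new batch $U$, independently with probability $q$.
>    - Run Algorithm 1 on $(X_i/\sqrt{\lambda_i},\,y_i/\sqrt{\lambda_i})_{i\in U}$ with $p=1/L$, $\nu=p/2$, final scale 1 and magnitude bound $B/\sigma$. Call the result $\hat\beta$.
>    - If $k=R$, stop. Otherwise set $\hat M=q^{-1}\sum_{i\in U}X_i^\top X_i/(\lambda_i+\|y_i-X_i\hat\beta\|^2)$.
>    - For every $i\in[n]$, replace $\lambda_i$ by $\min\{\lambda_i,\max\{\sigma^2,\ell_i(\hat M)/h_1\}\}$.
>
> **Output:** $\hat\beta$ and $\lambda_1,\dots,\lambda_n$.

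**Theorem 4.1.** *Let $w$ be any $h_0$-balanced weights with $w_i\le1/\max(\rho_i,\sigma)^2$ for all $i$. Algorithm 2, which is not given $w$, runs in polynomial time. For each fixed $u$, with probability at least $1-\delta$,*
$$|\langle u,\hat\beta-\beta\rangle|\le CL^2\|u\|_{A_w^{-1}},\qquad\text{and}\qquad \|X_i(\hat\beta-\beta)\|^2\le\lambda_i\le1/w_i\ \text{ for all }i.$$

For two Gaussian errors per source with standard deviations $\sigma_i\ge\sigma$, the choice $w_i=1/(CL\sigma_i^2)$ meets the upper bound on the weights with high probability. We then match weighted least squares with known variances up to $O(L^{5/2})$ in each direction, whenever its leverages are at most $h_0$.

Let $P_k$ and $\lambda_i^{(k)}$ be the values at the start of round $k$. Let $U_k,\hat\beta_k,\hat M_k$ be the objects computed in that round. Put
$$M_k=\sum_{i\in P_k}\frac{X_i^\top X_i}{\lambda_i^{(k)}+\rho_i^2},$$
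and let $M_k'$ be the same sum over $U_k$. The first lemma says that the scales stay valid, and the second that they shrink.

**Lemma 4.2.** *With probability at least $1-\delta/2$, every round satisfies*
$$|\langle u,\hat\beta_k-\beta\rangle|\le CL^2\|u\|_{M_k^{-1}},\qquad \|X_i(\hat\beta_k-\beta)\|^2\le\lambda_i^{(k)}/16\ \text{ for all }i,$$
*and $M_k/4\preceq\hat M_k\preceq4M_k$ for $k<R$.*

**Lemma 4.3.** *If $\hat M_k\succeq M_k/4$ for all $k<R$, and $\sum_{i\in P_R}w_iX_i^\top X_i\succeq A_w/3$, then $M_R\succeq A_w/9$ and $\lambda_i^{(R)}\le1/w_i$ for all $i$.*

These are proved in Appendices D and E.

*Proof of Theorem 4.1.* Each source belongs to $P_R$ independently with probability $(1-q)^{R-1}\ge7/8$. By (2), the second hypothesis of Lemma 4.3 holds with probability at least $1-\delta/2$. The two lemmas now give the bounds, and Lemma 2.3 gives the running time. ∎

### 4.2 CERTIFYING ERROR-FREE SOURCES

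> **Algorithm 3: Exact recovery**
>
> **Input:** the data, $\Delta$, $\delta$.
>
> 1. Assign each source independently and uniformly to one of $J=\lfloor\log_2d\rfloor+1$ groups. Initially no source is accepted.
> 2. For each group in turn, unless the accepted equations already have a unique solution:
>    - Write their solution set as $b^0+\operatorname{range}(Q)$, with $Q$ of full column rank.
>    - Run Algorithm 2 on the pairs $(X_iQ,\,y_i-X_ib^0)$ of this group, with $\sigma=1/3$, $B=\Delta$ and failure probability $\delta/(2J)$. Use the original $n$ in its parameters.
>    - Accept each source of the group that has $\lambda_i\le1/9$ and residual norm at most $1/3$.
>
> **Output:** the solution of the accepted equations.

*Proof of Theorem 1.2.* Let the error-free set $S$ contain $K\ge CtL^7$ disjoint spanning sets. The calls to Algorithm 2 share a value $h_0=\Omega(L^{-6})$. For large $C$, we therefore have $h':=4tJ/K\le h_0/4$.

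By Lemma 2.3, there are $2t/K$-balanced weights supported on $S$. By (2), with probability at least $1-\delta/2$, their restriction to each group is $h'$-balanced. Condition on such a partition.

Consider one stage. Suppose that all sources accepted so far are error-free, and let $d'$ be the dimension of the solution set. The pair $(b^0,Q)$ depends only on earlier groups, so the reduced data follow (1) with fresh directions. Let $S'$ be the error-free sources of the current group. They still carry $h'$-balanced weights in the reduced design.

For the analysis, apply Lemma 2.3 to $S'$ with parameter $h_0$, and multiply the resulting weights by 9. This gives weights $w$ that satisfy the hypothesis of Theorem 4.1, with $w_i=9$ for all but $2d'/h_0$ sources of $S'$. On the event of that theorem:

- Every accepted source has $\rho_i\le\frac13+\frac13<1$, and so is error-free.
- Every source of $S'$ with $w_i=9$ is accepted.

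Let $d''$ be the dimension of the new solution set, and restrict the design to its direction space. Under the $h'$-balanced weights on $S'$, the leverages sum to $d''$, and accepted sources have leverage zero. Hence
$$d''\le h'\cdot2d'/h_0\le d'/2.$$
After $J$ stages the solution set is $\{\beta\}$. The total failure probability is at most $\delta$. Each $Q$ can be chosen with polynomial bit length, so the running time is polynomial. ∎

**Proposition 4.4.** *No algorithm can achieve the conclusion of Theorem 1.2 with fewer than $\log_4d-O(1)$ disjoint spanning sets, even for $t=2$ and $\Delta=1$.*

The proof is in Appendix C.

## 5 CONCLUSION AND OPEN PROBLEMS

When errors are spread over two dimensions, every linear system can be decoded in polynomial time with only polylogarithmically more redundancy than erasure decoding needs. Three questions remain open.

First, Theorem 1.2 pays a power of $\log\Delta$, whereas Theorem 1.1 pays only a power of $\log\log\Delta$. We do not know whether arbitrary locations force this difference. Second, the powers of the logarithms are not optimized, and the results say nothing about codes of high rate. Third, we proved that $\gamma=1/2$ is sharp for stable recovery. For exact recovery, the evidence of hardness cited above concerns $\gamma=1$, and we have no computational lower bound for $1/2<\gamma<1$.

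# Appendix

## A PROOF OF LEMMA 2.3

By Cauchy–Binet,
$$\det A_w=\sum_Ic_I\prod_iw_i^{I_i}.$$
Here $I$ ranges over the bases formed by rows of the design, $c_I>0$ is the squared determinant of $I$, and $I_i$ counts its rows from source $i$.

There is a distribution on bases with $\mathbb EI_i\le h/2$ for all $i$. Under the first hypothesis, take one basis from each spanning set and choose uniformly among them. Under the second, choose $I$ in proportion to its term at the balanced weights. Differentiating $\log\det A_w$ shows that $\mathbb EI_i$ is then the leverage of source $i$.

After $k$ halvings, $\prod_iw_i=2^{-k}$. The logarithm of the sum is at least the expected logarithm of a term, so
$$\log\det A_w\ge\log\min_Ic_I-k(h/2)\log2.$$
On the other hand, halving a weight of leverage $\tau$ multiplies the determinant by at most $e^{-\tau/2}$. Thus $\log\det A_w\le\log\det A-kh/2$. Together these bounds give
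$$k\le\frac Ch\log\frac{\det A}{\min_Ic_I}\le\frac{\mathrm{poly}(N)}h.$$

Just after a weight is halved, its leverage exceeds $h/2$. Halving other weights can only increase that leverage. Since the leverages sum to $d$, at most $2d/h$ weights end below 1.

Finally, $w\ge w^*/2$ holds at the start. Suppose it holds when a source $i$ with $w_i^*>0$ is selected. Then
$$h<w_i\ell_i(A_w)\le2w_i\ell_i(A_{w^*})\le h\,w_i/w_i^*.$$
So $w_i>w_i^*$, and the inequality survives the halving. ∎

## B PROOF OF LEMMA 3.2

Rescale and change coordinates so that $\mu=1$ and $G_\mu=I$. Put $\omega_i=s_i^{p-2}$. Then $\omega_i\le s_i^{p-1}\le1$, and
$$\sum_i\omega_iX_i^\top X_i=I,\qquad \|X_i\|_F^2\le h,\qquad \sum_is_i^{2p-2}X_i^\top X_i\preceq\Lambda I. \tag{4}$$
Write $e=\beta-b$ and $\psi(x)=s(x)^{p-2}x$. Then $-\nabla F_1(b)=\sum_iX_i^\top\psi(\eta_i+X_ie)$. Differentiation gives
$$\psi'(x)=s(x)^{p-2}\Big(I-(2-p)\frac{xx^\top}{s(x)^2}\Big),\qquad \|\psi'(x)\|\le s(x)^{p-2},\qquad \|\psi''(x)\|\le Cs(x)^{p-3}.$$
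For $\|v\|\le1/2$ we have $s(\eta_i+v)\ge s_i/2$, and hence
$$\|\psi''(\eta_i+v)\|\le C\omega_i. \tag{5}$$

**Curvature.** Let $H_i=\psi'(\eta_i)$ and $H=\sum_iX_i^\top H_iX_i$. The spread condition gives $\mathbb EH_i\succeq\nu\omega_iI$, so $\mathbb EH\succeq\nu I$. By (4), the matrices $Y_i=X_i^\top(H_i-\mathbb EH_i)X_i$ satisfy $\|Y_i\|\le2h$ and $\sum_iY_i^2\preceq4hI$. By Lemma 2.1,
$$H\succeq\tfrac\nu2I \tag{6}$$
except with probability $2d\exp(-\nu^2/(40h))\le\delta/(2(T+1))$. By (4) and (5), the Hessian anywhere in $\mathcal B_1$ differs from $H$ by at most $Cr\le\nu/4$ in norm. This proves (a).

**A globally monotone equation.** By symmetry, we may write $\eta_i=\zeta_i\bar\eta_i$, where $\bar\eta$ has the law of $\eta$ and the $\zeta_i$ are independent uniform signs. Since $\psi'$ is even, the matrices $H_i$ do not depend on $\zeta$. Condition on a value of $\bar\eta$ for which (6) holds.

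Choose a smooth cutoff $\chi:\mathbb R^t\to[0,1]$ that equals 1 for $\|v\|\le r$, vanishes for $\|v\|\ge2r$, and has $\|\chi'\|\le C/r$ and $\|\chi''\|\le C/r^2$. Define
$$E_i(v)=\chi(v)\big[\psi(\bar\eta_i+v)-\psi(\bar\eta_i)-H_iv\big].$$
By (5), the following hold everywhere:
$$\|E_i\|\le Cr^2\omega_i,\qquad \|E_i'\|\le Cr\omega_i,\qquad \|E_i''\|\le C\omega_i. \tag{7}$$
Set
$$\Psi_\zeta(e)=He+\sum_i\zeta_iX_i^\top\big[\psi(\bar\eta_i)+E_i(\zeta_iX_ie)\big].$$
As $\psi$ is odd, $\Psi_\zeta(e)=-\nabla F_1(\beta-e)$ whenever $\beta-e\in\mathcal B_1$.

By (4), (6) and (7), $\Psi_\zeta$ is Lipschitz and $x^\top\Psi_\zeta'(e)x\ge\frac\nu4\|x\|^2$ for all $x,e$. So $e\mapsto e-\kappa\Psi_\zeta(e)$ is a contraction for small $\kappa>0$, and $\Psi_\zeta$ has a unique zero $e(\zeta)$. Since $\Psi_{-\zeta}(-e)=-\Psi_\zeta(e)$, we have $e(-\zeta)=-e(\zeta)$. In particular,
$$\mathbb E_\zeta\,e(\zeta)=0. \tag{8}$$

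**The influence of the signs.** Fix $\zeta$, and write
$$e=e(\zeta),\qquad g_i=e(\zeta^{(i)})-e,\qquad \Gamma=\sum_ig_ig_i^\top.$$
We claim that
$$\|\Gamma\|\le C\Lambda/\nu^2. \tag{9}$$

The maps $\Psi_\zeta$ and $\Psi_{\zeta^{(i)}}$ differ in one term, and the second vanishes at $e+g_i$. Hence
$$\Psi_\zeta(e+g_i)=X_i^\top f_i,\qquad\text{where }\|f_i\|\le2\|\psi(\bar\eta_i)\|+2\sup\|E_i\|\le Cs_i^{p-1}.$$
Strong monotonicity gives $\|g_i\|\le C\sqrt h/\nu$. Expanding $\Psi_\zeta$ about $e$ and using (7),
$$\Psi_\zeta'(e)\,g_i=X_i^\top f_i-\sum_jX_j^\top v_{ji},\qquad \|v_{ji}\|\le C\omega_j\|X_jg_i\|^2.$$

Let $a$ be a unit vector and $x=\Psi_\zeta'(e)^{-\top}a$. Then $\|x\|\le4/\nu$, and $x$ does not depend on $i$. Pairing the last equation with $x$ gives
$$a^\top\Gamma a\le2\sum_i\langle X_ix,f_i\rangle^2+C\sum_i\Big(\sum_j\omega_j\|X_jx\|\,\|X_jg_i\|^2\Big)^2.$$
By (4), the first sum is at most $C\Lambda\|x\|^2$. For the second, apply Cauchy–Schwarz in $j$, and use
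$$\sum_j\omega_j\|X_jg_i\|^2=\|g_i\|^2,\qquad \sum_i\|X_jg_i\|^2=\operatorname{tr}(X_j\Gamma X_j^\top)\le h\|\Gamma\|.$$
The second sum is then at most
$$\max_i\|g_i\|^2\sum_j\omega_j\|X_jx\|^2\sum_i\|X_jg_i\|^2\le\frac{Ch^2}{\nu^2}\,\|\Gamma\|\,\|x\|^2.$$
Maximizing over $a$,
$$\|\Gamma\|\le C\Lambda/\nu^2+C(h/\nu^2)^2\,\|\Gamma\|.$$
Since $\Lambda\ge1$ and $h\Lambda\le c\nu^4$, the coefficient of $\|\Gamma\|$ on the right is at most $1/2$. This proves (9).

**Concentration.** The bound (9) holds for every $\zeta$. By (8) and Lemma 2.2, every fixed $v$ satisfies
$$\Pr_\zeta\big[\,|\langle v,e(\zeta)\rangle|>C\nu^{-1}\sqrt{\Lambda y}\,\|v\|\,\big]\le2e^{-y}\qquad(y>0).$$
Take $y=CL_0$, and apply a union bound over $u$ and the $nt$ rows of the design. Except with probability $\delta/(2(T+1))$, we get the stated bound for $u$, and
$$\|X_ie(\zeta)\|^2\le C\nu^{-2}\Lambda L_0h\le r^2/16\quad\text{for all }i.$$
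Thus $z=\beta-e(\zeta)$ lies in $\mathcal B_1$, where the cutoff has no effect. It is therefore a critical point of $F_1$, which proves (b). ∎

## C PROOFS OF PROPOSITIONS 3.4 AND 4.4

**Proposition 3.4.** Take $X_i=(1,0)^\top$ and $\sigma=1$. Let the errors be i.i.d. copies of $\kappa\,(g,\zeta\sqrt Z)$, where $g\sim\mathcal N(0,1)$, $Z\sim\chi^2_{1/\gamma-1}$ and the uniform sign $\zeta$ are independent.

The sum $g^2+Z\sim\chi^2_{1/\gamma}$ is independent of the ratio $g^2/(g^2+Z)$, which has a beta distribution with mean $\gamma$. Given the magnitudes, the directions are therefore symmetric with second moment $\operatorname{diag}(\gamma,1-\gamma)\preceq\gamma I$.

For $\kappa\ge1$, we have $\Pr[\rho_i\le1]\ge c\kappa^{-1/\gamma}$. Choose $\kappa=(c/(2\alpha))^\gamma$. For large $n$, the set $S=\{i:\rho_i\le1\}$ has size at least $\alpha n$ with probability at least $0.99$. The hypotheses of Theorem 3.3 then hold.

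The first coordinates of the data are i.i.d. $\mathcal N(\beta,\kappa^2)$. The second coordinates are independent of them and do not involve $\beta$. The laws for $\beta=0$ and $\beta=\kappa/(2\sqrt n)$ have total variation distance at most $1/4$. So for one of these values, any estimator errs by at least $\kappa/(4\sqrt n)$ with probability at least $3/8$. Hence for some magnitudes with $|S|\ge\alpha n$, its error is at least
$$\frac{\kappa}{4\sqrt n}\ge c\,\alpha^{1/2-\gamma}|S|^{-1/2}$$
with probability at least $1/3$. Since $A_S=|S|$, this proves the claim. ∎

**Proposition 4.4.** For each coordinate $j$, take $2K$ sources that measure $(\beta_j,0)$. Independently for each $j$, choose with equal probability between two cases:

- $\beta_j=0$, and the first $K$ sources are error-free;
- $\beta_j=1$, and the last $K$ sources are error-free.

The other errors are uniform on $\{(\pm1,0),(0,\pm1)\}$. The error-free sources contain $K$ disjoint spanning sets.

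In either case, with probability $4^{-K}$ the first $K$ sources report $(0,0)$ and the last $K$ report $(1,0)$. So any algorithm recovers $\beta$ with probability at most $(1-4^{-K}/2)^d$. This is below $1/2$ unless $K\ge\log_4d-O(1)$. ∎

## D PROOF OF LEMMA 4.2

Say that round $k$ *succeeds* if $\frac q2M_k\preceq M_k'\preceq\frac{3q}2M_k$ and
$$|\langle v,\hat\beta_k-\beta\rangle|\le CL^{3/2}q^{-1/2}\|v\|_{M_k^{-1}} \tag{10}$$
for $v=u$ and for every row $v$ of the design. We argue by induction, conditioning on a history in which the earlier rounds succeeded and satisfied the lemma.

We first show that
$$\ell_i(M_k)\le6h_1\lambda_i^{(k)}\quad\text{for all }i\in[n]. \tag{11}$$
The scales only decrease, so $M_{j+1}\succeq M_j-M_j'\succeq(1-3q/2)M_j$ for $j<k$. Hence $M_k\succeq\frac34M_j$ for all $j\le k$. There are two cases.

- If $\lambda_i$ has never changed, note that the initial scales are at least $B^2$. Thus $M_1\succeq A_{w^0}/(2B^2)$, and $\ell_i(M_1)\le2h_1\lambda_i^{(k)}$.
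- If it last changed in round $j$, then $\lambda_i^{(k)}\ge\ell_i(\hat M_j)/h_1\ge\ell_i(M_j)/(4h_1)$.

Both cases give (11).

By (11) and (2), the bounds on $M_k'$ fail with probability at most $2de^{-q/(60h_1)}\le\delta/(4R)$. Condition on a batch for which they hold. No earlier round has read the responses in this batch, so its directions still satisfy the model.

Consider the rescaled data given to Algorithm 1. For $\mu\ge1$, the inequality $s_i^{p-2}\ge s_i^{-2}$ gives $G_\mu\succeq M_k'\succeq\frac q2M_k$. By (11), we may take $h=12h_1/q=12c/L^5$ in Theorem 3.1. Since $\lambda_i^{(k)}\ge\sigma^2$, we also have $s_i^p\le(\sqrt2B/\sigma)^{1/L}\le3$, so we may take $\Lambda=3$.

Apply that theorem to each of the $nt+1$ vectors $v$, with failure probability $\delta/(4R(nt+1))$. Here $\nu=1/(2L)$ and $L_0=O(L)$, so its hypothesis holds when the constant in $h_1$ is small. This proves (10). Round $k$ therefore fails with conditional probability at most $\delta/(2R)$.

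In a successful round, (10) gives the stated bound for $u$, since $q^{-1}=O(L)$. Summing its square over the rows of $X_i$ and using (11),
$$\|X_i(\hat\beta_k-\beta)\|^2\le CL^3q^{-1}h_1\lambda_i^{(k)}\le\lambda_i^{(k)}/16.$$
It follows that
$$\frac9{16}\le\frac{\lambda_i^{(k)}+\|y_i-X_i\hat\beta_k\|^2}{\lambda_i^{(k)}+\rho_i^2}\le\frac{25}{16}.$$
Together with the bounds on $M_k'$, this gives $M_k/4\preceq\hat M_k\preceq4M_k$. A union bound over the rounds completes the proof. ∎

## E PROOF OF LEMMA 4.3

Define $a_1=4B^2/\sigma^2$ and $a_{k+1}=6+a_k/4$. We show that $M_k\succeq A_w/a_k$ for $k\le R$.

The weights $\sigma^2w$ lie in $[0,1]^n$ and are $h_1/2$-balanced. By Lemma 2.3, $w^0\ge\sigma^2w/2$. Therefore $M_1\succeq A_{w^0}/(2B^2)\succeq A_w/a_1$.

Suppose the claim holds for some $k<R$. If $w_i>0$, then
$$\frac{\ell_i(\hat M_k)}{h_1}\le\frac{4a_k\,\ell_i(A_w)}{h_1}\le\frac{4a_kh_0}{h_1w_i}=\frac{a_k}{12w_i}.$$
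Since $\sigma^2\le1/w_i$, the update gives
$$\lambda_i^{(k+1)}\le\max(1,a_k/12)/w_i. \tag{12}$$
Also $\rho_i^2\le1/w_i$, so $\lambda_i^{(k+1)}+\rho_i^2\le(2+a_k/12)/w_i$. Since $P_{k+1}\supseteq P_R$,
$$M_{k+1}\succeq\frac{A_w}{3(2+a_k/12)}=\frac{A_w}{a_{k+1}}.$$

Finally, $a_k\le8+4^{1-k}a_1\le9$ for $k\ge R-1$. Thus $M_R\succeq A_w/9$, and (12) at $k=R-1$ gives $\lambda_i^{(R)}\le1/w_i$. ∎
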